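# The Exact Cost of Streaming for Aggregation Queries with an Expensive Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation queries over video and text are answered by calling an expensive model, the oracle, on a few records. A batch system can choose those records from the whole dataset. A streaming system can choose only among those still in its buffer. Existing work adapts particular batch methods to streams, which leaves open how much accuracy streaming must cost.

We determine this cost, up to logarithmic factors, for arbitrary algorithms and arbitrary arrival orders. Suppose that some batch algorithm answers a workload with root mean squared error $O(N^{-a})$ using $N$ oracle calls. We construct a one-pass algorithm with $N$ calls and a buffer of $N$ records whose error is $\tilde O(N^{-\psi(a)})$, where

$$
\psi(a)=a\quad(a\le 1),\qquad \psi(a)=\min\Big\{2,\ a-\frac{(a-1)^2}{3a-2}\Big\}\quad(a>1).
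$$

For every $a$ there is a workload on which no streaming algorithm does better. Thus every batch rate up to $1/N$ survives streaming, and every faster rate can be lost. We obtain the tight tradeoff for all buffer sizes, also in the presence of noise. We further show that counting with a Boolean oracle has exactly four possible streaming rates.

## 1 Introduction

An analyst who wants the average number of cars seen by a camera cannot afford to run an accurate detector on every frame. Query systems therefore combine a small number of oracle calls with cheap information about every record, such as a proxy score or a timestamp [1, 2, 3].

Russo et al. [1] observed that these systems usually need the whole dataset in advance. Their system, InQuest, brings stratified sampling to streams by dividing the stream into segments and holding a reservoir of records in each. They prove a root mean squared error (RMSE) of $O(N^{-1/2})$ on stationary streams. Their experiments suggest that streaming can compete with batch processing even when the stream changes abruptly.

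This raises a general question: *if a query can be answered accurately in batch, by any method, how accurately can it be answered on a stream?* An analysis of stratified sampling cannot settle it, because good proxies allow much faster rates. If the statistic is monotone in the proxy score, an adaptive batch algorithm attains $N^{-3/2}$ [4]. If it is a threshold of the score, binary search suffices. Such algorithms use one oracle answer to choose the next record, and on a stream that record may already be gone.

We answer the question with a reduction, which we call Ladder, and a matching lower bound. Our contributions are:

1. We convert batch algorithms, given only their error guarantees, into a one-pass algorithm that works for every arrival order (Theorem 1).
2. We prove that its tradeoff between oracle calls, buffer size and error is optimal up to logarithms (Theorem 2).
3. We classify the streaming error of every class of Boolean predicates (Theorem 3).

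The resources we count are oracle calls and buffered raw records. We do not bound other computation.

## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** Each record has a *visible part* $z$, such as its identifier, timestamp and proxy scores, and an *oracle output* $o$. Obtaining $o$ requires the raw record. The query averages a known statistic $y=y(z,o)\in[0,1]$. This covers `SUM` and `COUNT` after normalization, with or without a predicate. An `AVG` with a predicate is a ratio of two such averages.

**Resources.** A streaming algorithm makes at most $N$ oracle calls. It holds at most $M$ raw records, including the current one, and can call the oracle only on these. It may remember all visible parts and oracle answers. The case $M=1$ forces a decision on arrival. The case $M=N$ corresponds to a reservoir as large as the oracle budget.

### 2.2 Query Formalism

A *world* is a set of records with distinct visible parts. A *workload* is a family of worlds, and expresses whatever is known about how oracle outputs relate to visible parts. For example, it may consist of all worlds in which $y$ increases with the proxy score.

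A *dataset* is a finite sequence of records from one world, in any order and possibly with repetitions. The query answer is $\mu=\frac1n\sum_{i=1}^n y_i$. Algorithms know the workload and $n$, and may be randomized, adaptive and biased. A batch algorithm sees all visible parts at once and may call the oracle at any position. The *error* of an algorithm is its worst-case RMSE over datasets.

For $\sigma\in[0,1]$ and $a\ge1/2$, a workload has **type $(\sigma,a)$** if, for every $k\ge0$, some batch algorithm with $k$ calls has error at most

$$
e(k)=\sigma(k+1)^{-1/2}+(k+1)^{-a}.
$$

The first term allows for noise that no proxy explains. A leading constant can be absorbed by rescaling $y$.

## 3 Ladder Description and Query Processing

### 3.1 Background and Algorithm Intuition

Ladder uses the batch algorithms to train predictors that may abstain.

**Learners.** An *$(m,\lambda)$-learner* takes $m$ labeled records and returns a possibly random function $g$ from visible parts to $[0,1]\cup\{\bot\}$. Whenever the training records and a test record are i.i.d. from a finitely supported distribution on a world, it must satisfy

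$$
\Pr[g(z)=\bot]\le \tfrac14,\qquad \mathbb E\big[(y-g(z))^2;\ g(z)\ne\bot\big]\le\lambda .
$$

A learner is *$t$-safe* if every prediction it makes is within $t$ of the truth. From a batch algorithm with $k$ calls we obtain two learners, both with $m=512k$:

- The *average learner* has $\lambda=1536\,k\,e(k)^2$ (Lemma 1).
- The *safe learner* is $6k\,e(k)$-safe (Lemma 2).

**Cascades.** Let $P$ be uniform on a set of stream positions and let $U_0$ be a known subset. A *cascade* uses an $(m_j,\lambda_j)$-learner at each stage $j=0,\dots,J-1$. Stage $j$ draws $n_j=4\cdot2^jm_j$ positions i.i.d. from $P$.

If at least $m_j$ draws fall in $U_j$, the stage labels the first $m_j$ of them and trains $g_j$. It then lets $U_{j+1}$ be the part of $U_j$ where $g_j$ abstains. Otherwise it sets $U_{j+1}=U_j$. The cascade predicts $g=g_j$ on $U_j\setminus U_{j+1}$ and leaves $U_J$ *uncovered*.

All draws can be chosen before the records arrive, which makes cascades suitable for streams.

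### 3.2 Ladder Algorithm

**Challenges.** Spending $k$ calls per segment allows about $N/k$ segments. Refilling the buffer in each segment then gives access to about $NM/k$ sampled records. A small $k$ gives a large sample but a weak predictor, and a large $k$ gives the reverse. Ladder runs all dyadic values of $k$ together.

**Formal description.** Let $N'$ and $M'$ be the reduced budgets specified below. Let $K$ be the largest power of two not exceeding $\min\{N',M'\}$, and let $P$ be uniform on the whole stream.

> **Algorithm 1 (Ladder).** Run steps 1–3 in parallel for the levels $k=1,2,4,\dots,K$.
>
> 1. Split the stream into $\lfloor N'/k\rfloor$ segments of nearly equal length. Draw an *estimation sample* of $D_k=\lceil N'M'/k\rceil$ positions i.i.d. from $P$.
> 2. At the end of each segment, run a cascade on that segment with $\lceil\log_2(M'/k)\rceil$ stages. Every stage uses the learner chosen for level $k$. Repeat with independent draws until at most a fraction $2k/M'$ of the segment is uncovered.
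> 3. Label the uncovered members of the estimation sample in this segment, then release the level's buffer. Write $V_k$ for the union of the uncovered sets over all segments, and $g_k$ for the predictions outside $V_k$.
> 4. Let $V_{2K}$ be the whole stream. Label a further estimation sample of $D_{2K}=N'$ draws on arrival.
> 5. At the end, form the strata $C_k=V_k\setminus\bigcup_{k'<k}V_{k'}$ for $k=1,2,4,\dots,2K$. Estimate each $\int_{C_k}y\,dP$ from estimation sample $k$. Return the sum, clipped to $[0,1]$.

Every draw of sample $k$ that lies in $C_k$ has been labeled, and $g_k$ is defined throughout $C_{2k}$.

If level $k$ uses the average learner, step 5 uses $g_k$ as a control variate on $C_{2k}$. If it uses the safe learner, step 5 first improves $g_k$ by learning across segments, using the estimator of Lemma 4. That estimator also handles $C_1$.

**Setting parameters.** We take $N'=\lfloor N/(C\log^3N)\rfloor$ and $M'=\lfloor M/(C\log^2N)\rfloor$, with $C$ depending only on $a$. The choice of learner at each level is fixed in advance, as described in Section 4.5.

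## 4 Theoretical Analysis

We first state the results and then prove them.

### 4.1 Notation and Preliminaries

Constants depend only on $a$ unless stated otherwise, and $\tilde O$ hides powers of $\log(2N)$. For $a>1$ define

$$
\gamma=\frac{2(a-1)^2}{2a-1},\qquad \psi=\min\Big\{2,\frac{2a^2-1}{3a-2}\Big\},
$$

$$
\Pi_a(N,M)=\min\Big\{(NM)^{-\psi/2},\ N^{-1}M^{-\min\{\gamma,1\}}\Big\}.
$$

For $a\le1$ set $\psi=a$ and $\Pi_a=0$. This is the same $\psi$ as in the abstract.

### 4.2 Stationary Streams

**Proposition 1.** *Suppose a workload has a $(512k,\,ck\,e(k)^2)$-learner for every $k\ge1$. Then it has a batch algorithm with $N$ calls and error $O(e(N))$, with a constant depending only on $a$ and $c$. On a stream drawn i.i.d. from a finitely supported distribution on a world, the same bound holds with $M=1$ in the limit $n\to\infty$.*

By Lemma 1, this applies to every workload of type $(\sigma,a)$. Long i.i.d. streams therefore lose nothing in rate.

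### 4.3 Arbitrary Streams

**Theorem 1.** *For every workload of type $(\sigma,a)$ and all $N,M\ge1$, some streaming algorithm has error*

$$
\tilde O\big(\sigma N^{-1/2}+N^{-a}+\Pi_a(N,M)\big).
$$

**Theorem 2.** *For every $\sigma\in[0,1]$ and $a\ge1/2$ there is a workload of type $(\sigma,a)$ on which, for all $N,M\ge1$, every streaming algorithm has error*

$$
\Omega\big(\sigma N^{-1/2}+N^{-a}+\Pi_a(N,M)\big).
$$

For $M=N$, both expressions have order $\sigma N^{-1/2}+N^{-\psi}$.

### 4.4 Counting with a Boolean Oracle

Let $\mathcal H$ be a nonempty class of Boolean functions of $z$. Take their graphs as the worlds, with $y=o$.

A *star* of size $s$ consists of points $z_1,\dots,z_s$ and functions $h_0,\dots,h_s\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $z_i$. The *star number* is the supremum of the sizes of stars [5].

**Theorem 3.** *For $1\le M\le N$ and large $N$, the optimal streaming error is as follows, with constants depending on $\mathcal H$.*

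| Class $\mathcal H$ | Error |
|---|---|
| (i) finite | $0$ |
| (ii) infinite, with finite star number | $\tilde\Theta(1/(NM))$ |
| (iii) infinite star number, finite VC dimension | $\Theta(1/N)$ |
| (iv) infinite VC dimension | $\Theta(N^{-1/2})$ |

Thresholds of a proxy score belong to case (ii). So the limit of $N^{-2}$ at $M=N$ already holds for a proxy that ranks the records perfectly.

### 4.5 Understanding Ladder: Proofs of the Upper Bounds

Lemmas 1, 2 and 4 concern a workload of type $(\sigma,a)$.

**Lemma 1.** *For every $k\ge1$ there is a $(512k,\,1536\,k\,e(k)^2)$-learner.*

*Proof.* Put $m=512k$ and fix records $x_1,\dots,x_m$ from one world. Include record $j$ according to an independent fair bit $\xi_j$, and run the batch algorithm with budget $k$ on the included records. Let $A$ be its output multiplied by $\sum_j\xi_j$, with $A=0$ if nothing is included. Then $X=A-\sum_j\xi_jy_j$ satisfies

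$$
\mathbb EX^2\le \tfrac14(m^2+m)\,e(k)^2 .
$$

Let $v_j$ be $0$ if position $j$ is excluded, $1$ if it is included but not called, and $2$ if it is called. For an index $i$ and a prefix $w$, put

$$
p_b=\Pr[v_i=b\mid v_{<i}=w],\qquad q=\frac{p_1}{p_0+p_1},
$$

with $q=0$ if the denominator vanishes.

The learner picks $i$ uniformly and places its first $m-1$ training records in the other positions. It draws $w$ from the law of $v_{<i}$ given $\xi_i=0$, which does not depend on $x_i$. It then places the test record at position $i$.

It abstains if $q<1/4$. Otherwise, with $Y=A-\sum_{j\ne i}\xi_jy_j$, it predicts

$$
\mathbb E[Y\mid w,v_i=1]-\mathbb E[Y\mid w,v_i=0],
$$

clipped to $[0,1]$. Both $q$ and this prediction depend only on runs that do not call position $i$, so they can be computed without its oracle output.

Since $Y=X+\xi_iy_i$, the error before clipping is

$$
d=\mathbb E[X\mid w,v_i=1]-\mathbb E[X\mid w,v_i=0].
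$$

Below, $\mathbb E'$ averages over uniform $i$ and the unconditional law of $w$. The learner's law for $(i,w)$ has density $2p_0$ with respect to this one.

*Abstention.* Let $h_2$ be the binary entropy. Because $v$ determines $\xi$, the chain rule gives

$$
1\le \frac{H(v)}m=\mathbb E'\big[h_2(p_2)+(1-p_2)h_2(q)\big].
$$

We have $\mathbb E'p_2\le1/512$, so $\mathbb E'h_2(p_2)\le h_2(1/512)<0.021$. Also,

$$
(1-p_2)h_2(q)\le 1-\big(1-h_2(1/4)\big)\,p_0\mathbf 1[q<1/4],
$$

and $1-h_2(1/4)>0.188$. The abstention probability is therefore $2\,\mathbb E'[p_0;\,q<1/4]\le0.042/0.188<1/4$.

*Error.* Given $w$, the variance of $\mathbb E[X\mid w,v_i]$ is at least $p_0qd^2$. These are the conditional variances of the increments of the Doob martingale of $X$, so $\mathbb E'[p_0qd^2]\le\mathbb EX^2/m$. Hence

$$
2\,\mathbb E'[p_0d^2;\,q\ge1/4]\le 8\,\mathbb EX^2/m\le3m\,e(k)^2 .
$$

Averaging both bounds over i.i.d. records completes the proof. ∎

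**Lemma 2.** *For every $k\ge1$ there is a $t$-safe learner with $m=512k$ and $t=6k\,e(k)$.*

*Proof.* Let $I(z)$ be the set of values $y(z,o)$ for which $(z,o)$ lies in a common world with the training records. If $I(z)$ has diameter at most $2t$, predict the midpoint of its range. Otherwise abstain. This rule is $t$-safe.

Among $m+1$ records, call $x_i$ *exposed* if the rule trained on the others abstains on it. An exposed record can be replaced by one with the same visible part, compatible with all the others, whose statistic differs by more than $t$.

Suppose $2k$ records are exposed, and run the batch algorithm with budget $k$ on them. Some position is uncalled with probability at least $1/2$. Replacing that record changes the mean by more than $t/(2k)$, but leaves the output unchanged on this event. The two mean squared errors thus sum to more than

$$
\tfrac14\big(t/(2k)\big)^2>2e(k)^2,
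$$

a contradiction. By exchangeability, the abstention probability is at most $2k/(m+1)<1/4$. ∎

**Lemma 3.** *A cascade satisfies $\mathbb EP(U_j)\le2^{-j}$ and*

$$
\mathbb E\int_{U_0\setminus U_J}(y-g)^2dP\le\sum_{j<J}2^{-j}\lambda_j .
$$

*Proof.* Condition on $U_j$, put $u=P(U_j)$, and let $Z\sim\mathrm{Bin}(n_j,u)$ count the draws in $U_j$. Then

$$
u\Pr[Z<m_j]\le u\,m_j\,\mathbb E\frac1{Z+1}\le\frac{m_j}{n_j+1}\le\frac{2^{-j}}4 .
$$

When $Z\ge m_j$, the training records are i.i.d. from $P(\cdot\mid U_j)$. Therefore $\mathbb EP(U_{j+1})\le\frac14\mathbb EP(U_j)+\frac142^{-j}$, and induction gives the first claim. Stage $j$ contributes at most $\lambda_j\mathbb EP(U_j)$ to the squared error. ∎

**Lemma 4.** *Suppose a known predictor $g_*:U\to[0,1]$ is within $t>0$ of $y$ throughout a known set $U$ of positions. From $D$ i.i.d. draws from $P$, with labels only for those in $U$, one can estimate $\int_Uy\,dP$ with RMSE at most*

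$$
\theta=\frac{2^{13}}D\sum_{k=0}^{D-1}f(k),\qquad f(k)=\min\Big\{e(k),\frac t{\sqrt{k+1}}\Big\}.
$$

*For $a>1$, this is $O\big(\sigma D^{-1/2}+t^{(2a-2)/(2a-1)}/D\big)$.*

*Proof.* On $U$ there is a $(512k,1536kf(k)^2)$-learner for each $k\ge1$: use Lemma 1 or return $g_*$.

Let $k_j=\#\{k\ge0:f(k)>2^j\theta\}$. Since $f$ is decreasing and $\theta\ge f(D-1)$, we have $k_j<D$ and $f(k_j)\le2^j\theta$. Let $J$ be the first index with $k_J=0$. Run a cascade on $U$ with the learners for $k_0,\dots,k_{J-1}$. The number of draws it uses is

$$
2048\sum_j2^jk_j\le\frac{4096}\theta\sum_{k<D}f(k)=\frac D2 .
$$

Extend its predictor by $g_*$ on $U_J$, where the error is at most $\min\{1,t\}\le f(0)$. By Lemma 3,

$$
\mathbb E\int_U(y-g)^2dP\le1536\,\theta^2\sum_j2^jk_j+2^{-J}f(0)^2\le\tfrac38\theta^2D+\theta f(0)\le\tfrac12\theta^2D .
$$

Compute $\int_Ug\,dP$ from the stored visible parts, and add the average of $(y-g)\mathbf 1_U$ over the remaining draws. At least $D/2$ draws remain, so the mean squared error is at most $\theta^2$.

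For the last claim, use

$$
\sum_{k<D}f(k)\le2\sigma\sqrt D+\sum_{k\ge1}\min\{k^{-a},tk^{-1/2}\},
$$

and split the last sum at $k=t^{-2/(2a-1)}$. ∎

The upper and lower bounds will both be expressed through the following quantity.

**Lemma 5.** *For $a>1$, let*

$$
\Phi=\max_{s\in\{1,\dots,\min(N,M)\}}\ \min\Big\{\frac{s^{1-\gamma}}{NM},\ \frac{s^{1-a}}{\sqrt{NM}}\Big\}.
$$

*Then $N^{-a}+\Phi=\Theta\big(N^{-a}+\Pi_a(N,M)\big)$.*

*Proof.* If $\gamma\ge1$, then $\psi=2$ and the maximum is at $s=1$. So $\Phi=\Pi_a=1/(NM)$.

If $\gamma<1$, the first term increases in $s$ and the second decreases. They meet at $s_*=(NM)^{(2a-1)/(6a-4)}$, with value $(NM)^{-\psi/2}$. There are three cases.

- If $s_*\le\min\{N,M\}$, both $\Phi$ and $\Pi_a$ have the order of this value.
- If $M<s_*$ and $M\le N$, both equal $N^{-1}M^{-\gamma}$.
- If $N<s_*$ and $N<M$, both are at most $s_*^{1-a}/\sqrt{NM}\le N^{-a}$. ∎

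**Proof of Theorem 1.** Lemma 4, applied to the whole stream with $g_*=0$, $t=1$ and $D=N$, needs only $M=1$. It proves the theorem for $a\le1$. For $a>1$ it gives $O(\sigma N^{-1/2}+1/N)$, which suffices when $M'=0$ because $\Pi_a\ge1/(NM)$.

We may therefore assume that $a>1$, that $M'\ge1$ and that $N$ exceeds a constant. We may also assume $n>N$, since otherwise we label everything. Finally, we may assume $M\le\lceil N^{2a}\rceil$, since at that buffer size $\Pi_a\le N^{-a}$ already.

*Accuracy.* We first analyze Ladder without enforcing resource limits. By Lemma 3 and Markov's inequality, each attempt in step 2 succeeds with probability at least $1/2$. Conditioning on success at most doubles its expected squared error. Thus a level using the average learner has

$$
\mathbb E\int_{V_k^c}(y-g_k)^2dP=O\big(k\,e(k)^2\big).
$$

The strata and the predictors $g_k$ are independent of the estimation samples. For such a level, estimate $\int_{C_{2k}}y\,dP$ by $\int_{C_{2k}}g_k\,dP$ plus the sample average of $(y-g_k)\mathbf 1_{C_{2k}}$. The RMSE is

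$$
O\Big(e(k)\sqrt{k/D_{2k}}\Big).\tag{1}
$$

For a level using the safe learner, condition on all the cascades of step 2 and apply Lemma 4 to $C_{2k}$ with $g_*=g_k$. The RMSE is

$$
O\Big(\sigma D_{2k}^{-1/2}+(k\,e(k))^{(2a-2)/(2a-1)}/D_{2k}\Big).\tag{2}
$$

We always have $D_{2k}\ge N'$. We also have $D_{2k}\ge N'M'/(2k)$, unless $k=K$ and $M'>N'$. Choose the learners as follows.

- If $k=K$ and $M'>N'$, use the average learner. Since $N'/2<K\le N'$, bound (1) is $O(e(N'))$.
- If $\sigma(k+1)^{-1/2}\ge(k+1)^{-a}$, use the average learner. Bound (1) is $O(\sigma/\sqrt{N'})$.
- Otherwise $e(k)\le2k^{-a}$. Use the learner with the smaller bound, which is

$$
O\Big(\frac\sigma{\sqrt{N'}}+\min\Big\{\frac{k^{1-\gamma}}{N'M'},\ \frac{k^{1-a}}{\sqrt{N'M'}}\Big\}\Big).
$$

On $C_1$, Lemma 4 with $t=1$ gives $O(\sigma/\sqrt{N'}+1/(N'M'))$. Summing the RMSEs of the $O(\log N)$ strata gives $\tilde O(\sigma N^{-1/2}+N^{-a}+\Phi)$. By Lemma 5 this is the claimed error.

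*Resources.* Put $\Lambda=6+\lceil(2a+2)\log_2N\rceil$. Buffer the draws for $\Lambda$ attempts in each segment. Abort and return $0$ if any of the following happens:

- all $\Lambda$ attempts fail in some segment;
- a segment contains more than $8\Lambda M'$ draws of its level's estimation sample;
- a level needs more than $4\Lambda N'$ calls in step 3.

The last two counts are binomial, the latter conditionally on the cascades, with means at most $8M'$ and $4N'$. A binomial variable $Z$ satisfies $\Pr[Z\ge r]\le2^{-r}$ for $r\ge6\,\mathbb EZ$. There are at most $2N'$ segments over all levels, so the abort probability is $O(N2^{-\Lambda})=O(N^{-2a})$. Aborting adds at most this amount to the mean squared error.

One attempt uses at most $4096M'$ draws and $O(k\log N)$ calls. Over all levels, Ladder therefore holds $O(M'\log^2N)$ records and makes $O(N'\log^3N)$ calls. Both limits are met when $C$ is large enough. ∎

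**Proof of Proposition 1.** Let $k_j=\lfloor c'N2^{-j/(2a)}\rfloor$, with $c'$ small enough that $1024\sum_jk_j\le N$. Let $J$ be the first index with $k_J=0$, and let $U_0$ be the whole dataset.

At stage $j<J$, label $1024k_j$ i.i.d. uniform draws from $U_j$, stopping if $U_j$ is empty. Train $g_j$ on half of them, and let $U_{j+1}$ be the part of $U_j$ where it abstains. Use the other half, with $g_j$ as a control variate, to estimate $\int_{U_j\setminus U_{j+1}}y\,dP$.

We have $\mathbb E[P(U_j)^2]\le\mathbb EP(U_j)\le4^{-j}$. Stage $j$ therefore has RMSE $O(2^{-j}e(k_j))=O(2^{-j/2}e(N))$. Ignoring $U_J$ costs at most $2^{-J}=O(e(N))$. Summing gives the batch bound.

On an i.i.d. stream, use the next arrivals that fall in $U_j$ as the draws, and replace masses and integrals of predictors by stream averages. Every stage with positive mass finishes almost surely. The law of large numbers and bounded convergence give the limiting bound. ∎

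### 4.6 Understanding the Limits: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We build families of worlds, each of type $(\sigma,a)$, and write the family and its parameters into the visible parts. Their union then also has type $(\sigma,a)$. It suffices to supply a hard family for each $N$, $M$ and each term of the bound.

*Step 1: the batch terms.* Take $2N$ records with arbitrary values in $\{0,t\}$, where $t=\max\{\sigma,(2N)^{1/2-a}\}$. For $k<2N$, uniform sampling, or answering $0$ when $k=0$, has error at most $t/\sqrt{k+1}\le e(k)$. For $k\ge2N$ the answer can be computed exactly.

With independent fair values, any algorithm leaves at least $N$ of them unseen. Its error is at least $t/(4\sqrt N)=\Omega(\sigma N^{-1/2}+N^{-a})$.

By Lemma 5, it remains to prove the bound $\Omega(\Phi)$ for $a>1$.

*Step 2: the construction.* Fix an integer $1\le s\le\min\{N,M\}$ and set

$$
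t=s^{1-a},\qquad \kappa=\Big\lfloor\min\Big\{s^{(2a-2)/(2a-1)},\frac{NM}{s^2}\Big\}\Big\rfloor,\qquad T=\Big\lceil\frac{16N}s\Big\rceil,\qquad L=16M .
$$

Then $1\le\kappa\le s$ and $t^2\le\kappa^{1-2a}$.

There are $T$ *rounds* of $L$ records, with visible parts $(r,i)\in[T]\times[L]$. Fix a prime field with more than $2^L$ elements. A world consists of:

- sets $S_r\subseteq[L]$ of *marked* records, with $\sum_r|S_r|\le\kappa$;
- one bit for each marked record;
- polynomials $\pi_r$ of degree less than $s$, where $\pi_r(0)$ encodes $S_r$.

The oracle output at $(r,i)$ contains $\pi_r(i)$ and $S_1,\dots,S_{r-1}$. If the record is marked, the output also contains $S_r$ and the record's own bit. The statistic is $t$ times that bit on marked records, and zero elsewhere.

The polynomials implement Shamir's secret sharing [6]. The marks of a round are expensive to find while it is passing and easy to find afterwards.

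*Step 3: the family is easy in batch.* Call round $r$ *decoded* by a training set if the set contains a record from a later round, a marked record from round $r$, or $s$ distinct records from round $r$. In each case $S_r$ is known.

Consider two learners. Both return the known value on a training record. On other records of decoded rounds, both predict zero if the record is unmarked and abstain if it is marked. On undecoded rounds, the first predicts zero and the second abstains.

Leave out one of $m+1$ records at a time.

- At most $\kappa$ choices cause an abstention in a decoded round.
- If the omitted record is absent from the training set and its round is undecoded, then this is the last round present and it has at most $s$ distinct records present. There are at most $s$ such choices.
- The first learner errs only if the omitted record is the sole marked record present in that last round. There is at most one such choice.

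Exchangeability now gives $(m,\lambda)$-learners as follows.

| Range of $m$ | Learner | $\lambda$ |
|---|---|---|
| $m<4\kappa$ | always predict zero | $t^2\le\kappa^{1-2a}$ |
| $4\kappa\le m<8s$ | first | $t^2/(m+1)\le s^{2-2a}/m$ |
| $m\ge8s$ | second | $0$ |

In every case $\lambda\le8^{2a}m^{1-2a}$. Proposition 1 with $\sigma=0$ gives batch error at most $C_a(k+1)^{-a}$, where $C_a\ge1$ depends only on $a$. Dividing the statistic by $C_a$ gives a family of type $(0,a)$. We omit this constant below.

*Step 4: the family is hard on a stream.* Present the $n=TL$ records round by round. Note that $256NM/s\le n\le272NM/s$.

Mark each record independently with probability $q=\kappa/(8n)$, so that $sq\le1/8$. Choose the bits uniformly, and choose each polynomial uniformly subject to its constant term. We account for inputs with more than $\kappa$ marks at the end. Fix the algorithm's coins, and enforce its resource limits on all inputs.

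For each round $r$, define a *null run*. It starts from the true state at the beginning of the round, which depends only on earlier rounds. Calls on earlier records are answered truthfully. The first $s-1$ distinct records of round $r$ that are called are reported as unmarked, with independent uniform values in place of $\pi_r(i)$.

The null run stops when the algorithm calls an $s$-th distinct record of the round, an event we denote by $E_r$. Otherwise it stops when the round ends. Let $Q$ be the set of at most $s-1$ records of the round that were answered. Let $B$ be the set of records of the round held when the null run stops.

The null run is independent of $S_r$. Given $S_r$, any $s-1$ adaptively chosen evaluations of $\pi_r$ at distinct nonzero points are independent and uniform. We can therefore couple the true run with the null run so that, if $Q\cap S_r=\emptyset$, they agree until the null run stops.

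Consequently, a marked record $i$ of round $r$ can ever be called only if $E_r$ occurs, or $i\in Q\cup B$, or $Q\setminus\{i\}$ contains a mark. The expected number of marked records of round $r$ that are ever called is thus at most

$$
qL\Big(\Pr[E_r]+\frac{s+M}L+sq\Big)\le qL\Big(\Pr[E_r]+\frac14\Big).
$$

The true run makes at least $s$ calls during round $r$ with probability at least $(1-sq)\Pr[E_r]\ge\Pr[E_r]/2$. Hence $\sum_r\Pr[E_r]\le2N/s\le T/8$. In expectation, at most $\frac38qn$ marked records are called, and at least $\frac58qn$ are missed.

If $Z$ is the total number of marks, Markov's inequality gives

$$
\mathbb E[Z;\,Z>\kappa]=qn\Pr[\mathrm{Bin}(n-1,q)\ge\kappa]\le qn/8 .
$$

So the expected number of missed marks, counted only on the valid inputs $Z\le\kappa$, is at least $qn/2=\kappa/16$.

Given the marks, the polynomials and the transcript, the bits of missed records are independent and fair. Each contributes $t^2/(4n^2)$ to the conditional variance of $\mu$. Therefore

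$$
\mathbb E\big[(\hat\mu-\mu)^2;\,Z\le\kappa\big]\ge\frac{t^2\kappa}{64n^2}.
$$

Averaging over the algorithm's coins, some valid stream has RMSE at least

$$
\frac{t\sqrt\kappa}{8n}=\Omega\Big(\min\Big\{\frac{s^{1-\gamma}}{NM},\ \frac{s^{1-a}}{\sqrt{NM}}\Big\}\Big).
$$

Maximizing over $s$ gives $\Omega(\Phi)$. ∎

**Proof of Theorem 3.**

*Case (i).* Call the oracle whenever the functions consistent with earlier answers disagree on the current record. Each call eliminates a function, and every value is determined.

*Case (ii), upper bound.* Predict where all consistent functions agree, and abstain elsewhere. The exposed records form a star. So this is an $(m,0)$-learner once $m$ is at least four times the star number. For smaller $m$, predict zero. Proposition 1 gives type $(0,3)$ after rescaling, and Theorem 1 gives error $\tilde O(1/(NM))$.

*Case (ii), lower bound.* We first extract thresholds, following the Ramsey argument of [7]. Start with $\mathcal H_0=\mathcal H$. Choose a point $z_i$ on which $\mathcal H_{i-1}$ disagrees, and a value $b_i$ for which

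$$
\mathcal H_i=\{h\in\mathcal H_{i-1}:h(z_i)=b_i\}
$$

is infinite. Pick $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$.

Color each pair $i<j$ according to whether $h_i(z_j)=b_j$, and pass to an infinite monochromatic subsequence. Equality throughout would give arbitrarily large stars, centered at a member of a later $\mathcal H_j$. So, after reindexing, $h_i(z_j)\ne b_j$ exactly when $j\ge i$.

Stream $z_1,\dots,z_n$ in $4N$ rounds of $4M$ records. Choose $i$ uniformly from $[n]$, and use $h_i$ or $h_{i+1}$ with equal probability. On the stream, these two functions differ only at $z_i$.

Fix the algorithm's coins and consider its run under $h_{n+1}$. With probability at least $(3/4)^2$ over $i$, this run makes no call during the round of $z_i$ and does not hold $z_i$ when that round ends. The true run then agrees with it through that round, and never calls $z_i$. The RMSE is $\Omega(1/n)=\Omega(1/(NM))$.

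*Case (iii).* For VC dimension $d$, the one-inclusion predictor trained on $m$ i.i.d. records has expected error $O(d/m)$ under every distribution [8]. Train it on half of $N$ uniform draws and use it as a control variate on the rest. The RMSE is $O(\sqrt d/N)$. Conversely, the replacement argument of Lemma 2, applied to a star of size $2N$, gives error at least $1/(6N)$.

*Case (iv).* Uniform sampling gives the upper bound. Independent fair labels on $2N$ shattered points give the lower bound. ∎

## 5 Evaluation of the Bounds

Our results are theoretical, and we report no experiments. The table gives the optimal worst-case error exponents for $\sigma=0$.

| Batch exponent $a$ | $M=1$ | $M=\sqrt N$ | $M=N$ | Buffer needed to keep exponent $a$ |
|---|---|---|---|---|
| $1/2\le a\le1$ | $a$ | $a$ | $a$ | $1$ |
| $3/2$ | $1$ | $9/8$ | $7/5$ | $N^{8/7}$ |
| $2$ | $1$ | $4/3$ | $7/4$ | $N^{9/7}$ |
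| $a\ge(3+\sqrt3)/2$ | $1$ | $3/2$ | $2$ | $N^{a-1}$ |

For every $a>1$, the last column is $N^{2a/\psi-1}$ up to logarithms. Guaranteeing a batch rate faster than $1/N$ therefore requires a buffer polynomially larger than the oracle budget.

**Monotone proxies.** Combining Novak's batch rate [4] with Theorem 1 gives error $\tilde O(N^{-7/5})$ at $M=N$ whenever the statistic is monotone in the proxy score. This holds for every arrival order.

**Scope.** Theorems 1 and 2 describe the worst workload of each type, and a particular workload may lose less. The workload in Theorem 2 is artificial and uses long oracle outputs, whereas Theorem 3 uses one-bit outputs. Ladder stores all visible parts, and its learners may require exhaustive computation. The results concern rates and do not address the constant-factor gains measured in [1].

## 6 Related Work

**Aggregation with proxies.** BlazeIt [2] uses control variates and ABae [3] uses stratification, both in batch. Morimoto, Goldin and Ho [9] obtain fast batch rates through active learning. InQuest [1] and recent sequential methods [10, 11] analyze particular streaming estimators. Our bounds range over all estimators.

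**Batch versus streaming.** The closest general result is due to Sabato and Hess [12]. They emulate any pool-based interactive algorithm on an i.i.d. stream, and show that exact emulation can require exponentially many arrivals. Emulation by waiting is unavailable when the order is adversarial.

Nguyen et al. [13] prove a variance gap linear in the number of strata for maintaining a stratified sample when values are visible. Wu, Wang and Deng [14] study the number of memory states needed for streaming mean estimation. To our knowledge, no earlier work determines the joint cost of limited oracle calls and a limited record buffer.

**Monte Carlo integration.** Learning a function and then sampling its residual is classical, and its optimality is known for various smoothness classes; see [15]. The power of adaptivity is studied in [4, 16, 17]. Ladder's use of large samples at coarse accuracy and small samples at fine accuracy follows multilevel Monte Carlo [18].

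**Learning tools.** Lemmas 1–4 are tools for the streaming results and draw on established ideas. Lemma 1 is related in spirit to reconstruction from noisy subset sums [19]. Lemma 2 adapts disagreement-based and selective prediction [20, 21], together with the star number of Hanneke and Yang [5].

## 7 Conclusion

We determined how much of an arbitrary polynomial batch rate can be guaranteed on a stream, for every oracle budget and buffer size. Rates up to $1/N$ carry over, up to a logarithm, without buffering or stationarity. Faster rates carry over to long i.i.d. streams, but under arbitrary order they incur the additional error $\Pi_a(N,M)$, which is tight up to logarithms. Whether the reduction can be made computationally efficient remains open.
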